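# ADMISSIBILITY AND INADMISSIBILITY OF THE UNIFORM PRIOR BAYES ESTIMATOR OF A LOWER-BOUNDED LOCATION PARAMETER UNDER CONVEX LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ have density $f(x-\theta)$ with $\theta\ge a$. The generalized Bayes estimator $\delta_U$ for the uniform prior on $[a,\infty)$ is minimax in great generality, and Marchand and Strawderman (2005) left its admissibility open. We treat convex losses, assuming that the loss is strictly convex or the density positive, under an integrability condition which amounts to finite risk for power losses. We show that $\delta_U$ is admissible under a further condition on the left tail of $f$ alone, and that it can otherwise be inadmissible. For loss $|d-\theta|^q$, $q\ge1$, and densities with $xf'(x)/f(x)$ monotone near $-\infty$, it is admissible if and only if $\int^\infty dt/\{t^{q+3}f(-t)\}=\infty$. Dominating estimators are given explicitly. The inadmissibility is caused by the constraint: on the whole line, the minimum risk equivariant estimator based on one observation is admissible with no further tail condition. A sufficient condition for samples is also given.

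*Key words and phrases:* Admissibility, lower-bounded parameter, location family, generalized Bayes estimator, minimax estimation, heavy tails, integral test.

## 1. Introduction

Suppose that $X$ has Lebesgue density $f(x-\theta)$, where $f$ is known and $\theta\ge a$, and that $\theta$ is to be estimated with loss $\rho(d-\theta)$. The uniform prior on the real line produces the minimum risk equivariant (MRE) estimator $\delta_0(X)=X+c_0$. Its truncation to $[a,\infty)$ produces an estimator $\delta_U$ which dominates $\delta_0$ and is minimax. This was shown by Katz (1961) for the normal model with squared error, by Farrell (1964) for strictly convex losses, and by Marchand and Strawderman (2005) for further pairs $(f,\rho)$. The last paper singles out, at the end of its Section 3, the question of whether $\delta_U$ can itself be improved.

The answers collected there all assert admissibility. They concern the normal model with squared error (Katz (1961)), the exponential model with Linex loss (Parsian and Sanjari Farsipour (1997)), and general densities with squared error (Farrell (1964)). The theory of Brown (1971) and the heuristics of Brown (1979) suggest the same answer, since reflected Brownian motion on a half-line is recurrent.

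We find that the answer depends on the left tail of $f$. Write $Z=\delta_0(X)-\theta$ and
$$\Lambda(t)=E\big[\,|Z\rho'(Z)|\,;\,Z<-t\,\big]. \tag{1.1}$$
Under the standing assumptions (H1) and (H2) of Section 2, our results for convex $\rho$ are as follows.

(a) $\delta_U$ is admissible if $\liminf_{t\to\infty}t\Lambda(t)=0$. When $\rho^{1-\epsilon}$ is convex on $[0,\infty)$ for some $\epsilon\in(0,1)$, it is enough that $\int^\infty dt/\{t^2\Lambda(t)\}=\infty$. No smoothness of $f$ and no further condition on its right tail is needed (Theorem 3.1).

(b) Suppose that $\rho$ grows like a $q$th power on both sides and that $f(-t)$ varies regularly with index $-\beta$, where $\beta<q+2$. Then $\delta_U$ is dominated by $\delta_U(X)-|X|^\tau 1[X<-A]$ for suitable $\tau$ and $A$ (Theorem 4.1).

(c) For power losses, and densities with $xf'(x)/f(x)$ monotone near $-\infty$, admissibility is equivalent to $\int^\infty dt/\{t^{q+3}f(-t)\}=\infty$ (Theorem 5.1).

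For instance, with squared error and Student errors on $\nu>2$ degrees of freedom, $\delta_U$ is admissible exactly when $\nu\ge3$. Farrell's squared error result is quoted by Marchand and Strawderman without tail conditions. Example 4.1 shows, by a direct calculation, that finite variance does not suffice: there $\delta_U$ is dominated by the maximum likelihood estimator.

These findings differ from those for the unrestricted problem. There, Stein (1959) proved the admissibility of $\delta_0$ for squared error under a condition which is just finite variance when there is one observation. For general losses, Brown (1966) assumed essentially one moment more than is needed for finite risk, and Perng (1970) showed that this cannot be dispensed with in models having an ancillary statistic. We show in Theorem 3.2 that with one observation, under (H1) and (H2), $\delta_0$ is always admissible on the real line. Thus in (b) and (c), truncating the prior turns an admissible estimator into an inadmissible one.

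The positive results use the method of Blyth (1951). The bounding of a Bayes risk difference by a quadratic form in the square root of the prior follows Brown (1971) and Eaton (1992). Our necessary conditions require a regular left tail, for samples we obtain only a sufficient condition (Theorem 3.3), and non-convex losses are not treated.

Section 2 contains the assumptions and the technical lemmas.

## 2. Preliminaries and notations

We take $a=0$. The function $\rho$ is convex, with $\rho(0)=0$ and $\rho(u)>0$ for $u\ne0$, and $\rho'$ is its right derivative. By Jensen's inequality, randomized estimators may be ignored. We assume throughout:

(H1) $\int(1+|z|)\,|\rho'(z+c)|\,f(z)\,dz<\infty$ for every $c$;

(H2) either $\rho$ is strictly convex, or $f>0$ almost everywhere.

The alternatives in (H2) are settings (B) and (C) of Marchand and Strawderman (2005). Since $\rho(u)\le u\rho'(u)\le\rho(2u)$, (H1) implies that $\delta_0$ has finite risk $R_0$. It is equivalent to this when $\rho(2u)=O(\rho(u))$ as $|u|\to\infty$.

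In Sections 2 and 3 we translate $X$ so that $c_0=0$. Then $Z$ has density $f$, and $\Lambda(t)=\mu(t,\infty)$ for the finite measure
$$\mu(dr)=r\,|\rho'(-r)|\,f(-r)\,dr,\qquad r>0 .$$
Let $\mathcal X=\{x:P(Z\le x)>0\}$. This interval contains $0$, and it has probability one for each $\theta\ge0$. For $x\in\mathcal X\cup\{\infty\}$, put
$$S(x,c)=\int_{-\infty}^x\rho(z+c)f(z)\,dz,\qquad D(x,c)=\int_{-\infty}^x\rho'(z+c)f(z)\,dz .$$
Then $\delta_U(x)=x+h(x)$, where $h(x)$ minimizes $S(x,\cdot)$. Our first lemma is essentially Lemma 2.3 of Marchand and Strawderman (2005).

**LEMMA 2.1.** *The minimizer $h(x)$ is unique, $D(x,h(x))=0$, and $\delta_U(x)>0$. The function $h$ is continuous and nonincreasing on $\mathcal X\cup\{\infty\}$, with $h(\infty)=0$.*

PROOF. By (H1), $D=\partial S/\partial c$ and $D$ is jointly continuous. It is negative for $c\le-x$ and positive for large $c$, and by (H2) it is strictly increasing in $c>-x$. This gives every assertion except monotonicity. For $x'>x$,
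$$D(x',h(x))=\int_x^{x'}\rho'(z+h(x))f(z)\,dz\ge0,$$
so that $h(x')\le h(x)$. ∎

**LEMMA 2.2.** (a) *For $x\in\mathcal X\cup\{\infty\}$, we have $E[\rho(\delta_U(Z));Z\le x]\le S(x,h(x))$.*

(b) *If $\Psi$ is continuous and nondecreasing with $\Psi(0)=0$, then*
$$E\big[\rho(\delta_U(Z))\,\Psi(h(Z))\,;\,Z\le h(Z)\big]\le2\int\Psi\,d\mu .$$

Part (a) is a form of the identity $R(a,\delta_U)=R_0$ of Marchand and Strawderman. The proof given here is the "be the leader" argument of Kalai and Vempala (2005).

PROOF. (a) Let $V(x)=S(x,h(x))\ge0$. For $y<y'$ we have $S(y,h(y'))\ge V(y)$, and hence
$$V(y')-V(y)\ge\int_y^{y'}\rho(z+h(y'))f(z)\,dz .$$
Sum over increasingly fine partitions of a compact interval, use the continuity of $h$, and then let the interval increase.

(b) Fix $t\ge0$. The set $I=\{z\in\mathcal X:z\le h(z),\ h(z)>t\}$ is an initial segment of $\mathcal X$. If it is not empty, let $x$ be its right endpoint and let $H=h(x)$, so that $H\ge\max(x,t)$. By (a) and the equation $D(x,H)=0$,
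$$E[\rho(\delta_U(Z));Z\in I]\le\int_{-\infty}^x(z+H)\rho'(z+H)f(z)\,dz=\int_{-\infty}^x(z-H)\rho'(z+H)f(z)\,dz .$$
The last integrand is nonpositive for $z>-H$, and is at most $2|z\rho'(z)|f(z)$ for $z<-H$. So the expectation is at most $2\Lambda(t)$. Now integrate with respect to $d\Psi(t)$. ∎

Since $Z\le Z+h(Z+\theta)\le\delta_U(Z)$, part (a) also shows that the risk of $\delta_U$ is bounded.

For a prior density $\pi$ with $0\le\pi\le1$, not necessarily normalized, define
$$\ell_\pi(d,x)=\int_0^\infty\rho(d-\theta)\pi(\theta)f(x-\theta)\,d\theta,\qquad e_\pi(x)=\ell_\pi(\delta_U(x),x)-\inf_d\ell_\pi(d,x).$$

**LEMMA 2.3.** *Suppose that the priors $\pi_m$ are integrable on $[0,\infty)$, that $\pi_m\to1$ pointwise, and that $\int_{\mathcal X}e_{\pi_m}\to0$. Then $\delta_U$ is admissible.*

PROOF. Let $R(\theta,\delta)\le R(\theta,\delta_U)$ for all $\theta\ge0$, and put
$$g_m(x)=\ell_{\pi_m}(\delta(x),x)-\ell_{\pi_m}(\delta_U(x),x).$$
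Then $\int g_m\le0$ and $g_m\ge-e_{\pi_m}$, so $\int(g_m)_+\to0$. By dominated convergence, $g_m(x)\to S(x,\delta(x)-x)-S(x,h(x))\ge0$. Fatou's lemma and the uniqueness of $h(x)$ give $\delta=\delta_U$ almost everywhere on $\mathcal X$. ∎

We bound $e_\pi(x)$ in different ways for small and for large $x$. Fix $x\in\mathcal X$, write $\delta=\delta_U(x)$, and let
$$\Phi=\int_0^\delta\rho'(\delta-\theta)f(x-\theta)\,d\theta=\int_\delta^\infty|\rho'(\delta-\theta)|f(x-\theta)\,d\theta>0 .$$
Let $Q$ be the probability measure on $(\delta,\infty)$ with density $|\rho'(\delta-\theta)|f(x-\theta)/\Phi$. We shall sometimes assume:

(H3) $\rho^{1-\epsilon}$ is convex on $[0,\infty)$ for some $\epsilon\in(0,1)$.

This holds for $|u|^q$ with $q>1$, and for $e^u-u-1$.

**LEMMA 2.4.** *Let $\pi$ be nonincreasing and $\varphi=\pi^{1/n}$. The inequality*
$$e_\pi(x)\le K\int_0^\delta\!\!\int\rho(\delta-\theta_1)f(x-\theta_1)\,[\varphi(\theta_1)-\varphi(\theta_2)]^n\,Q(d\theta_2)\,d\theta_1 \tag{2.1}$$
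*holds with $n=1$ and $K=1$. Under* (H3) *it also holds with $n=2$ and $K=4/\epsilon$.*

PROOF. Let $N(t)=\partial\ell_\pi(t,x)/\partial t$. As $\pi$ is nonincreasing, $N(\delta)\ge0$, and therefore $e_\pi(x)=\int_{-\infty}^\delta N(t)_+\,dt$. Write $\pi_i=\pi(\theta_i)$ and $y=\delta-\theta_1$. For $t<\delta$,
$$N(t)\le\int_0^\delta\!\!\int\big[\pi_1\{\rho'(t-\theta_1)\}_+-\pi_2\,\rho'(y)\big]\,Q(d\theta_2)\,f(x-\theta_1)\,d\theta_1 . \tag{2.2}$$
Hence $e_\pi(x)\le\iint J\,Q(d\theta_2)f(x-\theta_1)\,d\theta_1$, where
$$J=\int_0^y\{\pi_1\rho'(s)-\pi_2\rho'(y)\}_+\,ds .$$
The integrand of $J$ is at most $(\pi_1-\pi_2)\rho'(s)$, which proves the case $n=1$.

Under (H3), $\rho'/\rho^\epsilon$ is nondecreasing on $(0,\infty)$. We may suppose that $\pi_1>0$. The integrand then vanishes unless $\rho(s)>(\pi_2/\pi_1)^{1/\epsilon}\rho(y)$, so that
$$J\le(\pi_1-\pi_2)\rho(y)\{1-(\pi_2/\pi_1)^{1/\epsilon}\}\le\frac{\rho(y)(\pi_1-\pi_2)^2}{\epsilon\,\pi_1}\le\frac4\epsilon\,\rho(y)(\sqrt{\pi_1}-\sqrt{\pi_2})^2 .\qquad∎$$

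**LEMMA 2.5.** *Let $\pi$ be continuous and nonincreasing, and suppose that* (2.1) *holds, with $n=1$ or $2$, for all $x\in\mathcal X$ with $x\le x_0$, where $x_0\le0$. Then*
$$\int_{x\le x_0}e_\pi(x)\,dx\le6K\int\Psi_\pi\,d\mu,\qquad\text{where}\quad\Psi_\pi(r)=\int_0^r[\varphi(\theta)-\varphi(r)]^n\,d\theta .$$

PROOF. In (2.1), put $z=x-\theta_1$ and $r=\theta_2-x$. Since $x\le0<\delta$, we have
$$\theta_1<\delta\le h(x),\qquad -x<h(x)<r,\qquad\theta_2\le r .$$
It follows that
$$[\varphi(\theta_1)-\varphi(\theta_2)]^n\le2[\varphi(\theta_1)-\varphi(h(x))]^n+2[\varphi(-x)-\varphi(r)]^n .$$
We integrate the two terms separately, leaving out the factor $2K$.

For the first, change variables from $(x,\theta_1)$ to $(z,\theta_1)$. We have $h(x)\le h(z)$ and $0<\delta-\theta_1=z+h(x)\le\delta_U(z)$. So the integral is at most
$$E[\rho(\delta_U(Z))\Psi_\pi(h(Z));Z\le0]\le2\int\Psi_\pi\,d\mu,$$
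by Lemma 2.2(b).

For the second, note that $\int_0^\delta\rho(\delta-\theta_1)f(x-\theta_1)\,d\theta_1\le\delta\Phi\le r\Phi$ and $|\rho'(\delta-\theta_2)|\le|\rho'(-r)|$. Integrating first over $-r<x\le0$ gives at most $\int\Psi_\pi\,d\mu$. ∎

The next lemma is the reason why the right tail plays no role. Fix $x_0\in\mathcal X$, and put $M=h(x_0)+1$ and $k(z)=|\rho'(z-M)|+|\rho'(z+M)|$. By (H1) there is an even function $w\ge1$, increasing to infinity with $|z|$, such that $\int(1+|z|)\,wkf\,dz<\infty$. Let $\xi$ have density $wkf/W$, where $W=\int wkf\,dz$. Note that $E|\xi|<\infty$.

**LEMMA 2.6.** *There are numbers $\epsilon_m\to0$ with the following property. If $\pi:\mathbb R\to(0,1]$ has total variation at most $2$, and*
$$|\log\pi(x-z)-\log\pi(x)|\le|z|/m,\qquad E\,\pi(x-\xi)\le2\pi(x) \tag{2.3}$$
*for all $x$ and $z$, then $\int_{x_0}^\infty e_\pi(x)\,dx\le\epsilon_m$ for $m$ large.*

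PROOF. Let $D_\pi(x,c)=\int_{-\infty}^x\rho'(z+c)\pi(x-z)f(z)\,dz$, which is the derivative of $\ell_\pi(\cdot,x)$ at $x+c$. For $|c|\le M$,
$$|D_\pi(x,c)-\pi(x)D(x,c)|\le B(x):=\int k(z)f(z)\,|\pi(x-z)-\pi(x)|\,dz .$$
Splitting the integral at $|z|=\sqrt m$ and using (2.3), we obtain
$$B(x)/\pi(x)\le W(e^{1/\sqrt m}-1)+3W/w(\sqrt m)\to0 .$$
Fix $\eta\in(0,1)$. By Lemma 2.1, the two functions $\pm D(x,h(x)\pm\eta)$ have a positive lower bound on the compact interval $[x_0,\infty]$. So for large $m$, uniformly in $x\ge x_0$ and in $\pi$, the convex function $\ell_\pi(\cdot,x)$ is minimized within $\eta$ of $\delta_U(x)$. Consequently
$$e_\pi(x)\le\eta\,|D_\pi(x,h(x))|\le\eta B(x).$$
Finally, $\int|\pi(x-z)-\pi(x)|\,dx\le2|z|$, so that $\int B\le2\int|z|kf\,dz<\infty$. Since $\eta$ is arbitrary, the result follows. ∎

## 3. Main admissibility results for the parameter space $[0,\infty)$

**THEOREM 3.1.** *Assume* (H1) *and* (H2), *and define $\Lambda$ by* (1.1). *Each of the following conditions implies that $\delta_U$ is admissible on $[0,\infty)$:*

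(i) $\liminf_{t\to\infty}t\Lambda(t)=0$;

(ii) (H3) *holds and* $\displaystyle\int_1^\infty\frac{dt}{t^2\Lambda(t)}=\infty$.

PROOF. Take $n=1$ in case (i) and $n=2$ in case (ii). In case (ii) we may suppose that $\Lambda>0$, as otherwise (i) applies. We use (H3) only through the validity of (2.1) for $x\le x_0$, where $x_0\le0$ is some point of $\mathcal X$. By Lemma 2.4, $x_0=0$ will do.

(A) We first find, for arbitrarily large $T$, a nonincreasing function $\pi^0$ which equals $1$ on $(-\infty,T]$, vanishes near $+\infty$, and makes $\int\Psi_{\pi^0}\,d\mu$ as small as we please.

In case (i), take $\pi^0=1_{(-\infty,T]}$. The integral is then $T\Lambda(T)$.

In case (ii), take $\pi^0=\varphi^2$, where $\varphi$ decreases from $1$ to $0$ on $[T,T']$ with $\varphi'(t)$ proportional to $1/\{t^2\Lambda(t)\}$. Hardy's inequality states that
$$\int_0^r[\varphi(\theta)-\varphi(r)]^2\,d\theta\le4\int_0^rt^2\varphi'(t)^2\,dt . \tag{3.1}$$
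Hence
$$\int\Psi_{\pi^0}\,d\mu\le4\int t^2\Lambda(t)\varphi'(t)^2\,dt=4\Big/\int_T^{T'}\frac{dt}{t^2\Lambda(t)},$$
and this tends to $0$ as $T'\to\infty$.

(B) We now thicken the tail of $\pi^0$, using a geometric series as in the iteration of Rubio de Francia (1984). Let
$$Y=m\zeta+|\xi_1|+\dots+|\xi_N|,\qquad\pi_m(\theta)=E\,\pi^0(\theta-Y).$$
Here all variables are independent, $\zeta$ is standard exponential, the $\xi_i$ are copies of $\xi$, and $P(N=i)=2^{-i-1}$ for $i\ge0$. The function $\pi_m$ is positive, continuous and nonincreasing, and equals $1$ on $(-\infty,T]$. It is integrable on $[0,\infty)$ because $EY<\infty$.

The exponential term gives $\pi_m(\theta+s)\ge e^{-s/m}\pi_m(\theta)$ for $s\ge0$. Also, the law of $Y+|\xi|$ is at most twice the law of $Y$, so that
$$E\,\pi_m(x-\xi)\le E\,\pi_m(x-|\xi|)\le2\pi_m(x).$$
Thus (2.3) holds, whatever the choice of $\pi^0$.

(C) For $y\ge0$, the quantity $\Psi_{\pi^0(\cdot-y)}(r)$ is zero if $r\le y+T$, and is otherwise at most $y+\Psi_{\pi^0}(r-y)$. The function $|u^{1/n}-v^{1/n}|^n$ is jointly convex in $(u,v)$, and $\Psi_{\pi^0}$ is nondecreasing. Jensen's inequality therefore gives
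$$\int\Psi_{\pi_m}\,d\mu\le\int\Psi_{\pi^0}\,d\mu+\Lambda(T)\,EY .$$
For each $m$, part (A) allows us to choose $T\ge m$ and $\pi^0$ so that the right side is at most $1/m$. By Lemmas 2.5 and 2.6, $\int e_{\pi_m}\le6K/m+\epsilon_m\to0$. Lemma 2.3 completes the proof. ∎

*Example 3.1.* Condition (i) holds whenever $E[Z^2|\rho'(Z)|;Z<0]<\infty$. Subject to (H1) and (H2), this covers:

- all log-concave densities, with convex losses of polynomial growth;
- the normal model, with Linex loss;
- all densities supported on a half-line $[b,\infty)$, with any convex loss.

In these cases $\delta_U$ is admissible as well as minimax.

**THEOREM 3.2.** *Under* (H1) *and* (H2), *the MRE estimator $\delta_0(X)$ is admissible on the parameter space $\mathbb R$.*

PROOF. Lemmas 2.3 and 2.6 apply to this problem, with the same proofs, when the upper limit $x$ in $S$, $D$ and $D_\pi$ is replaced by $\infty$. Then $h\equiv0$, and Lemma 2.6 bounds the integral of $e_\pi$ over the whole line.

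Take $\pi_m(\theta)=P(|\theta-Y|\le T_m)$, where $Y=m\zeta+\xi_1+\dots+\xi_N$ and $\zeta$ now has density $e^{-|s|}/2$. This prior is integrable, has total variation at most $2$, and satisfies (2.3). It tends to $1$ pointwise if $T_m$ increases fast enough. ∎

A sample from a location family can be written as $(X,Y)$, where $X$ is the MRE estimator and $Y$ is the vector of differences, whose law does not involve $\theta$. Given $Y=y$, the model is a location family with some density $f_y$, and $\delta_U$ is computed conditionally. Our condition for this case involves both tails of $Z=X-\theta$.

**THEOREM 3.3.** *Assume* (H3), *and let almost every $f_y$ satisfy* (H1) *and* (H2). *If*
$$U(t)=E\big[\,|Z\rho'(2Z)|\min(Z^2,t^2)\big]$$
*is finite and $\int_1^\infty dt/U(t)=\infty$, then $\delta_U(X,Y)$ is admissible on $[0,\infty)$.*

PROOF. Let $\pi=\varphi^2$, with $\varphi$ as in part (A) above but with $U(t)$ in place of $t^2\Lambda(t)$. Put
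$$\Psi^*(r)=\int_0^\infty[\varphi(\theta)-\varphi(\theta+r)]^2\,d\theta .$$
This function is nondecreasing, $\Psi_\pi\le\Psi^*$, and $\Psi^*(2r)\le4\Psi^*(r)$. Using (3.1) at $2r$ for the range $\theta\le r$, and the Cauchy–Schwarz inequality for the range $\theta>r$, we get
$$\Psi^*(r)\le17\int_0^\infty\min(t^2,r^2)\,\varphi'(t)^2\,dt. \tag{3.2}$$

Work conditionally on $Y$. Lemma 2.5 covers $x\le0$. For $x>0$, define $z$ and $r$ as in its proof. Then
$$\varphi(\theta_1)-\varphi(\theta_2)\le[\varphi(\theta_1)-\varphi(\theta_1+2\delta_U(z))]+1[\delta-\theta_1<r]\,[\varphi(x)-\varphi(x+r)] .$$
Indeed, $x\le\delta\le\theta_1+\delta_U(z)$, and $\theta_2\le\theta_1+2\delta_U(z)$ when $\delta-\theta_1\ge r$. Inserting this in (2.1) and integrating as in Lemma 2.5 gives
$$\int_0^\infty e_\pi\le2K\,E[\rho(\delta_U(Z))\Psi^*(2\delta_U(Z))]+2K\int\Psi^*d\mu .$$
On $\{Z>h(Z)\}$ we use $\delta_U(Z)\le2Z$. On $\{Z\le h(Z)\}$ we use $\delta_U(Z)\le2h(Z)$ and Lemma 2.2(b). Altogether,
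$$\int e_\pi\le C\,E[\,|Z\rho'(2Z)|\,\Psi^*(|Z|)],$$
where $C$ depends only on $K$.

Averaging over $Y$ and using (3.2), we find that the Bayes risk difference is at most $17C/\int_T^{T'}U(t)^{-1}dt$. Let $T'\to\infty$ and then $T\to\infty$, and conclude as in Lemma 2.3. ∎

## 4. Inadmissibility of $\delta_U$ for heavy left tails

We no longer require $c_0=0$. Put $p(t)=f(-t)$, and assume in this section:

(R) $p$ is regularly varying at infinity with index $-\beta$. Moreover, for some $q\ge1$ and $b>0$, as $L\to\infty$,
$$\psi_L(y):=\frac{\rho'(Ly)}{\rho'(L)}\to\psi(y):=\begin{cases}y^{q-1},&y>0,\\-b|y|^{q-1},&y<0.\end{cases}$$

Power, quantile and Huber losses are of this kind. Assumption (H1) forces $\beta\ge q+1$.

We use three facts about a regularly varying function $g$ of index $\gamma$ (Bingham *et al.* (1987), Theorems 1.5.2, 1.5.6 and 1.5.11).

- The convergence $g(\lambda t)/g(t)\to\lambda^\gamma$ is locally uniform in $\lambda>0$.
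- For each $\eta>0$, we have $g(\lambda t)/g(t)\le2\max(\lambda^{\gamma-\eta},\lambda^{\gamma+\eta})$ once $t$ and $\lambda t$ are large (Potter's bound).
- If $\gamma<-1$, then $\int_t^\infty g\sim tg(t)/|\gamma+1|$ (Karamata's theorem).

In particular, Theorem 3.1(i) shows that $\delta_U$ is admissible when $\beta>q+2$.

Let $P_L(s)=p(L+Ls)/p(L)$. For bounded $y$ and large $L$, Potter's bound and the monotonicity of $\rho'$ give
$$|\psi_L(y-s)|\,P_L(s)\le C(1+s)^{-3/2},\qquad s\ge0. \tag{4.1}$$
The ratio $c(L)=\delta_U(-L)/L$ is the root in $y$ of $\int_0^\infty\psi_L(y-s)P_L(s)\,ds=0$. By dominated convergence, $c(L)$ tends to the unique root $c_\beta>0$ of
$$H_\beta(y):=\int_0^\infty\psi(y-s)(1+s)^{-\beta}\,ds=0 .$$
So a very negative observation leads to a large positive estimate, and this is the feature we shall correct. Put
$$\kappa_\beta(s)=\psi(c_\beta-s)(1+s)^{-\beta}.$$
This function is positive on $[0,c_\beta)$, negative on $(c_\beta,\infty)$, and has integral zero.

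Let $G(L)=L^3\rho'(L)p(L)$. Given $A>0$ and a function $j\ge0$, put $v=j/G$ and
$$\delta^*(x)=\delta_U(x)-|x|\,v(|x|)\,1[x<-A]. \tag{4.2}$$
For $\theta\ge0$, write
$$\Delta(\theta)=R(\theta,\delta_U)-R(\theta,\delta^*),\qquad B=\max(A,\theta),\qquad\sigma=\theta/B,\qquad\lambda_0=A/B .$$
Note that $\max(\sigma,\lambda_0)=1$. Use the inequality $\rho(y)-\rho(y-u)\ge u\rho'(y-u)$, and substitute $-x=L=B\lambda$. This gives
$$B\,\Delta(\theta)\ge\int_{\lambda_0}^\infty j(L)\,\psi_L\Big(c(L)-v(L)-\frac\sigma\lambda\Big)\,P_L\Big(\frac\sigma\lambda\Big)\,\frac{d\lambda}{\lambda^2}. \tag{4.3}$$

**THEOREM 4.1.** *Assume* (H1), (H2) *and* (R), *with $\beta<q+2$. Let $\beta-q-1<\tau<1$. For all sufficiently large $A$, the estimator*
$$\delta_U(X)-|X|^\tau\,1[X<-A]$$
*has strictly smaller risk than $\delta_U$ at every $\theta\ge0$.*

PROOF. Here $v(L)=L^{\tau-1}\to0$, and $j=Gv$ is regularly varying with index $\gamma=\tau+q+1-\beta\in(0,1)$.

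If the claim is false, then $\Delta(\theta_i)\le0$ along some sequence $(A_i,\theta_i)$ with $A_i\to\infty$. Pass to a subsequence along which $(\sigma,\lambda_0)$ converges, and keep the same notation for the limit.

Divide (4.3) by $j(B)$. Values $\lambda<1$ occur only when $\sigma=1$. So, by (4.1) and Potter's bound, the integrand is bounded in absolute value by $C\lambda^{-1/2}$ for $\lambda<1$, and by $C\lambda^{(\gamma-3)/2}$ for $\lambda\ge1$. Dominated convergence now yields
$$\int_{\lambda_0}^\infty\lambda^{\gamma-2}\kappa_\beta(\sigma/\lambda)\,d\lambda\le0 .$$
If $\sigma=0$, this contradicts $\kappa_\beta(0)>0$. If $\sigma>0$, the integral is a positive multiple of $\int_0^{\sigma/\lambda_0}s^{-\gamma}\kappa_\beta(s)\,ds$. This is positive when $\sigma/\lambda_0\le c_\beta$. Otherwise it is at least
$$\int_0^\infty s^{-\gamma}\kappa_\beta(s)\,ds=\int_0^\infty(s^{-\gamma}-c_\beta^{-\gamma})\,\kappa_\beta(s)\,ds>0 ,$$
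and we again have a contradiction. ∎

*Example 4.1.* Marchand and Strawderman (2005, Remark 3.1) note that $\delta_U$ does not dominate the truncated estimator $\max(\delta_0,0)$. The reverse domination can occur. Take squared error loss and
$$f(z)=\tfrac\alpha2(1+|z|)^{-\alpha-1},\qquad2<\alpha\le9/4 .$$
This density is symmetric and unimodal with finite variance, and $X_+=\max(X,0)$ is the maximum likelihood estimator. With $k=1/(\alpha-1)$, the formula $\delta_U(x)=x-E[Z\mid Z\le x]$ gives
$$\delta_U(x)=k(1+|x|)\quad(x\le0),\qquad0\le h(x)\le(1+x)^{2-\alpha}\quad(x>0).$$
The risk difference is
$$R(\theta,\delta_U)-R(\theta,X_+)=E_\theta[\delta_U^2-2\theta\delta_U;X\le0]+E_\theta[h(X)^2+2h(X)Z;X>0].$$

Let $t=1+\theta$. The event $X\le0$ has probability $t^{-\alpha}/2$. Given this event, $|X|$ has mean $kt$ and second moment $2kt^2/(\alpha-2)$. Since $\theta(1+kt)\le t^2$, the first term is at least $t^{2-\alpha}\{k^3/(\alpha-2)-k\}$.

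When $-\theta<Z<0$ we have $(1+X)(1+|Z|)\ge t$. So the second term is at least
$$-\alpha t^{2-\alpha}\int_0^\infty s(1+s)^{-3}\,ds=-\tfrac\alpha2\,t^{2-\alpha}.$$

In our range of $\alpha$, $k^3/(\alpha-2)\ge2.048$ and $k+\alpha/2\le2$. Hence $X_+$ has strictly smaller risk than $\delta_U$ at every $\theta\ge0$.

## 5. The case of power losses: a necessary and sufficient condition

**THEOREM 5.1.** *Let $\rho(u)=u^q$ for $u\ge0$ and $\rho(u)=b|u|^q$ for $u<0$, where $q\ge1$ and $b>0$. Assume that $\int|z|^qf(z)\,dz<\infty$ and, if $q=1$, that $f>0$ almost everywhere. Suppose that near $-\infty$ the density $f$ is positive and continuously differentiable, with $xf'(x)/f(x)$ monotone. Then $\delta_U$ is admissible on $[0,\infty)$ if and only if*
$$\int^\infty\frac{dt}{t^{q+3}f(-t)}=\infty. \tag{5.1}$$

PROOF. Divide $\rho$ by $q$, so that $\psi_L=\psi=\rho'$ and $G(t)=t^{q+2}p(t)$. The integral in (5.1) is then $\int^\infty dt/\{tG(t)\}$. The monotone function $\beta(t)=-tp'(t)/p(t)$ has a limit $\beta\in[q+1,\infty]$, and (R) holds when $\beta$ is finite.

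If $\beta>q+2$, then $p(t)=O(t^{-q-2-\eta})$ for some $\eta>0$. So (5.1) holds and Theorem 3.1(i) applies. If $\beta<q+2$, then (5.1) fails and Theorem 4.1 applies. It remains to treat $\beta=q+2$. Write $c=c_{q+2}$.

(A) *Sufficiency.* In this part we use only that $p$ is regularly varying and eventually decreasing. These properties and (5.1) survive translation, so we may take $c_0=0$. By Karamata's theorem, $t^2\Lambda(t)\sim b\,tG(t)$. For $q>1$, Theorem 3.1(ii) now gives the result.

For $q=1$, the proof of that theorem applies once we verify (2.1) with $n=2$ at $x=-L$, for all large $L$. Since $\delta=\delta_U(-L)\le2cL$, we have $p(L+\delta)\ge c_1p(L)$ for a constant $c_1\in(0,1]$. Also $\Phi\le\delta p(L)$.

Let $\theta_1$ have density $p(L+\cdot)/\Phi$ on $(0,\delta)$, and let $\theta_2\sim Q$ independently. Put $\bar\pi=E\pi(\theta_1)$, which we may take to be positive, and $d=E[\pi(\theta_1)-\pi(\theta_2)]$. By (2.2), $N(t)\le0$ for $t<0$, and
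$$N(t)\le\Phi\{d-c_1\pi(\delta)(\delta-t)/\delta\},\qquad0\le t\le\delta .$$
If $d\le\bar\pi/2$, then $\pi(\delta)\ge\bar\pi-d\ge\bar\pi/2$, and integration gives $e_\pi(x)\le\Phi\delta d^2/(c_1\bar\pi)$. If $d>\bar\pi/2$, then $e_\pi(x)\le\Phi\delta d\le2\Phi\delta d^2/\bar\pi$.

By the Cauchy–Schwarz inequality, $d^2\le4\bar\pi\,E[\varphi(\theta_1)-\varphi(\theta_2)]^2$. The variables $\delta-\theta_1$ and $[\varphi(\theta_1)-\varphi(\theta_2)]^2$ both decrease in $\theta_1$, so their covariance is nonnegative. Moreover $E(\delta-\theta_1)\ge\delta/2$, because $\theta_1$ has a decreasing density. Therefore
$$e_\pi(x)\le\frac{16}{c_1}\,\Phi\,E\big\{(\delta-\theta_1)[\varphi(\theta_1)-\varphi(\theta_2)]^2\big\},$$
which is (2.1).

(B) *Necessity.* Suppose that $\int^\infty dt/\{tG(t)\}<\infty$. As $G$ is slowly varying, $G(t)\to\infty$. Take $A$ so large that $\beta(t)$ is monotone and $|\beta(t)-q-2|\le1/4$ on $[A,\infty)$. Put $\omega(\lambda)=\max(\lambda,1/\lambda)^{1/4}$ and
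$$\eta(L)=\frac1{G(L)}+\int_A^\infty\frac{|d\beta(t)|}{\omega(t/L)},\qquad L\ge A .$$
For $L,B\ge A$, the definitions give
$$|\beta(L)-\beta(B)|+\frac1{G(L)}\le\eta(B)\,\omega(L/B),\qquad\eta(L)\ge\frac{\eta(B)}{\omega(L/B)}. \tag{5.2}$$
As $A\to\infty$, we have $\sup\eta\to0$ and
$$\int_A^\infty\eta(L)\frac{dL}L\le\int_A^\infty\frac{dL}{LG(L)}+8|\beta(A)-q-2|\to0 .$$

We use the estimator (4.2) with
$$j(L)=C_0\int_A^L\eta(t)\,\frac{dt}t .$$
The constant $C_0$ is chosen below, and $A$ is then taken large enough that $j\le1$. The other constants in the proof do not depend on $C_0$, on $\theta$, or on $A$ when $A$ is large.

Fix $\theta$, and let $B$, $\sigma$, $\lambda_0$ and $L=B\lambda$ be as in (4.3). Write $\beta'=\beta(B)$ and $\eta=\eta(B)$. We compare the integrand in (4.3) with the one for the exact power tail $t^{-\beta'}$.

By (5.2),
$$|\log P_L(s)+\beta'\log(1+s)|\le\eta\,\omega(\lambda)(1+s)^{1/4}\log(1+s).$$
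Both $P_L(s)$ and $(1+s)^{-\beta'}$ are at most $(1+s)^{-q-7/4}$. Hence
$$|P_L(s)-(1+s)^{-\beta'}|\le4\eta\,\omega(\lambda)(1+s)^{-q-5/4}. \tag{5.3}$$

For large $A$, the numbers $c_{\beta'}$, $c(L)$ and $c(L)-v(L)$ all lie in $[c/2,2c]$. For $y<y'$ in this interval,
$$H_{\beta'}(y')-H_{\beta'}(y)\ge(1+4c)^{-\beta'}\int_0^{4c}[\psi(y'-s)-\psi(y-s)]\,ds\ge(1+4c)^{-\beta'}\psi(c/2)(y'-y).$$
The equation defining $c(L)$, together with (5.3), gives $|H_{\beta'}(c(L))|\le C\eta\,\omega(\lambda)$. Since $v\le1/G$, it follows from (5.2) that
$$|c(L)-v(L)-c_{\beta'}|\le C\eta\,\omega(\lambda). \tag{5.4}$$

We claim that, with $s=\sigma/\lambda$,
$$\int_{\lambda_0}^\infty\big|\psi(c(L)-v(L)-s)P_L(s)-\kappa_{\beta'}(s)\big|\,\frac{d\lambda}{\lambda^2}\le C_1\eta. \tag{5.5}$$
There are two ranges to consider.

- If $s\notin[c/4,4c]$, the arguments of $\psi$ stay away from zero. Then (5.3) and (5.4) bound the difference by $C\eta\,\omega(\lambda)(1+s)^{-9/4}$. The integral of this bound is at most $C\eta$, because $\lambda<1$ forces $\sigma=1$.
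- If $s\in[c/4,4c]$, then $\lambda$ and $\sigma$ lie in fixed compact subsets of $(0,\infty)$. The difference is at most $C\eta+\psi(c_{\beta'}-s+C\eta)-\psi(c_{\beta'}-s-C\eta)$. Its integral in $s$ is $O(\eta)$, because $\psi$ is monotone and locally bounded.

This proves (5.5).

Now put
$$\bar\kappa(s)=\frac1s\int_0^s\kappa_{\beta'}(t)\,dt,\qquad\bar\kappa(0)=\kappa_{\beta'}(0).$$
This function is positive on $[0,\infty)$. By continuity it is bounded away from zero for $0\le s\le1$ and $|\beta'-q-2|\le1/4$. Fubini's theorem gives
$$\int_{\lambda_0}^\infty j(B\lambda)\,\kappa_{\beta'}(\sigma/\lambda)\,\frac{d\lambda}{\lambda^2}=C_0\int_{\lambda_0}^\infty\eta(B\lambda)\,\bar\kappa(\sigma/\lambda)\,\frac{d\lambda}{\lambda^2}\ge c_2C_0\,\eta$$
for a constant $c_2>0$. For the inequality, keep only the range $1\le\lambda\le2$ and use (5.2).

Combining this with (4.3), (5.5) and $j\le1$, we obtain
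$$B\,\Delta(\theta)\ge(c_2C_0-C_1)\,\eta(B).$$
With $C_0>C_1/c_2$, the estimator $\delta^*$ has strictly smaller risk than $\delta_U$ at every $\theta\ge0$. ∎

**COROLLARY 5.1.** *Let $X-\theta$ have Student's distribution on $\nu$ degrees of freedom, and let the loss be $|d-\theta|^q$ with $1\le q<\nu$. Then $X$ is admissible on $\mathbb R$, while $\delta_U$ is admissible on $[0,\infty)$ if and only if $\nu\ge q+1$.*

PROOF. Here $\beta(t)=(\nu+1)t^2/(\nu+t^2)$ is monotone, and $f(-t)$ is of exact order $t^{-\nu-1}$. Apply Theorems 3.2 and 5.1. ∎

*Remark 5.1.* Condition (5.1) is not a moment condition. With squared error, suppose that $f(-t)$ is proportional to $t^{-4}(\log t)^\gamma$ for large $t$ and that the variance is finite. Then $\delta_U$ is admissible exactly when $\gamma\le1$, whereas the third moment of the left tail is finite only when $\gamma<-1$.

*Remark 5.2.* For squared error and Student errors, the integral in (5.1) behaves like $\int^\infty t^{\nu-4}\,dt$. Formally, this is the recurrence test for Brownian motion in dimension $5-\nu$. In this sense the inadmissibility for $2<\nu<3$ is a Stein effect with a single parameter. Since $\delta_U$ is minimax, all the dominating estimators constructed above are minimax as well.
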